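# δ-Safe Opponent Modeling with a Random Radius Earns Its Certificate Against Adaptive Opponents

Claude

*Autonomous unpublished manuscript*

## Abstract

A δ-safe player surrounds the empirical frequencies of its opponent with a Kullback-Leibler (KL) ball and maximizes its worst-case reward over the ball. The resulting value certifies the reward when the opponent is stationary. We ask whether the certified reward can still be collected from an arbitrary opponent, in repeated finite normal-form games with observed actions.

With a deterministic radius the answer is negative, already in matching pennies. We show that one random number per game repairs the rule. An exponential variable, hidden from the opponent, is subtracted from a suitable radius of the usual order. The rule remains δ-safe against stationary opponents. On every sequence of $T$ opponent actions, its expected total reward is at least $T$ times the final certificate, minus a constant. It therefore has vanishing average regret and a bounded expected loss relative to the minimax value.

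For every fixed game, a variant based on mixture confidence sets earns the certificate of the ball of KL radius $(\frac12+o(1))(\ln T)/T$. No learning rule can improve the factor $\frac12$ in a nontrivial game where the opponent has a fully mixed minimax strategy.

## Introduction

A player who models its opponent from few observations has to allow for the error of the model. Wang, Boularias, Mülling, and Peters (2011) do so by responding to the worst strategy in a KL confidence ball. Their rule also reports an estimated reward, which we call its *certificate*. The certificate is never below the minimax value, and against a stationary opponent it bounds the true reward from below with high probability. The same rule is central in distributionally robust optimization (Duchi, Glynn, and Namkoong 2021; Van Parys, Mohajerin Esfahani, and Kuhn 2021). These analyses assume a stochastic source of data. Wang et al. treat changing opponents by restarts, with a guarantee that holds within stationary stretches.

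Guarantees against arbitrary opponents have come from other algorithms. Fictitious play becomes a no-regret rule when the rewards of all actions are perturbed or the response is smoothed (Hannan 1957; Fudenberg and Levine 1995; Kalai and Vempala 2005). Safe exploitation methods restrict the worst-case loss of the deployed strategy (McCracken and Bowling 2004; Ganzfried and Sandholm 2015), also in combination with confidence sequences (Li and Huang 2026). Constant regret to a baseline, such as a minimax strategy, is compatible with sublinear regret to every action (Even-Dar et al. 2008; Koolen 2013; Müller et al. 2025).

Closest to our bounds are those that depend on the rewards of the comparator (Foster, Rakhlin, and Sridharan 2015). For a comparator whose reward has empirical standard deviation $\sigma$, Chen, Luo, and Wei (2021) obtain a leading term $O(\sigma\sqrt{T\ln(nT)})$ if it is one of $n$ actions. For mixed comparators their linear optimization bound has leading term $\tilde O(\sigma\sqrt{rT})$, where $r$ is the rank of the centered reward vectors.

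In this paper, we show that the pessimistic response itself becomes an adversarial online learner once its confidence level is randomized. It needs no further regularizer, learning rate or loss budget. Moreover, it *earns its certificate*: on every sequence, its expected average reward is at least the final certificate minus $O(1/T)$. We assume a known finite reward matrix, observed opponent actions, and an opponent who cannot see the current random draw.

We then determine how small a ball can be earned in this way. The radius of Wang et al. is about $m(\ln T)/T$ for an opponent with $m$ actions. For a fixed game and a fixed δ, the radius $(\frac12+o(1))(\ln T)/T$ suffices, and in games such as rock-paper-scissors it is necessary. The regret to every mixed strategy is then at most $(1+o(1))\sigma\sqrt{T\ln T}+O(\ln T)$, while the expected loss relative to the minimax value is at most 4. This removes the rank from the leading term above and gives it the optimal constant, at the price of lower-order terms that depend on $m$.

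Two of our tools are borrowed. Comparing evidence with a uniform threshold is the randomized Markov inequality of Ramdas and Manole (2023), who use it to shrink confidence sets. Mixing over bets goes back to Robbins (1970), and our prior resembles the priors on learning rates of Koolen and van Erven (2015). Regret bounds are known to yield confidence sets (Orabona and Jun 2024), and Rakhlin and Sridharan (2017) relate them to martingale tail bounds through minimax duality. To our knowledge, it is new that the maximin response to a randomized confidence set has no regret.

## Strategy Learning in Normal-Form Games

The player has $n$ actions, the opponent has $m\ge2$, and the player's reward matrix is $R\in[0,1]^{n\times m}$. Mixed strategies are written $x\in\Delta^n$ and $y\in\Delta^m$. The minimax value is $v=\max_x\min_y x^\top Ry$. After $t$ games the player has seen the actions $b_1,\dots,b_t$, with counts $N_t(b)$ and frequencies $q_t=N_t/t$. It then chooses a strategy $x_t$ for game $t+1$.

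We write $G_T$ for the player's expected total reward on the fixed sequence $b_1,\dots,b_T$. In our algorithms $x_t$ depends only on $b_1,\dots,b_t$ and a fresh random number. An *adaptive* opponent may know the algorithm and everything about earlier games, but not the current number or action. Against such an opponent, the realized total reward minus $G_T$ is a martingale with increments in $[-1,1]$. Bounds on $G_T$ for all sequences thus hold in expectation against all adaptive opponents.

### δ-Safe Opponent Modeling

Let $D_t(y)=t\,\mathrm{KL}(q_t\|y)$. We measure radii in units of $1/t$, so that the model of radius $c$ is $\Omega_t(c)=\{y\in\Delta^m: D_t(y)\le c\}$. For $c\ge0$, its certificate is

$$V_t(c)=\max_{x}\min_{y\in\Omega_t(c)}x^\top Ry=\min_{y\in\Omega_t(c)}\max_a\,(Ry)_a\ \ge\ v. \tag{1}$$

The response $\mathrm{BR}(\Omega_t(c))$ is any measurably chosen maximizer in (1). If the certificate equals $v$, we take it to be a minimax strategy, which is then a maximizer. We also play a minimax strategy in the first game and whenever the model is empty.

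A rule is *$\delta_t$-safe* if $\Pr(x_t^\top Ry<v)\le\delta_t$ for every $t$ and every stationary opponent $y$. The probability covers both the observations and the rule's own randomness. Wang et al. use $\delta_t=C/(t+1)$ with $0<C\le1$, and the radius $(m-1)\ln(t+1)-\ln\delta_t$.

We call $TV_T(c)-G_T$ the *shortfall* at radius $c$. Let $\sigma_x^2$ be the variance of the reward $(R^\top x)_b$ when $b$ is drawn from $q_T$. A standard Bernstein-type estimate, derived in the appendix, gives

$$T\,x^\top Rq_T-TV_T(c)\le\sigma_x\sqrt{2cT}+c\qquad\text{for all }x\in\Delta^n. \tag{2}$$

A shortfall of at most $B$ therefore gives two guarantees at once. The total reward is at least $Tv-B$, and the regret to each $x$ is at most $\sigma_x\sqrt{2cT}+c+B$.

### Failure of a Deterministic Radius

The usual counterexample to fictitious play can be moved to the boundary of the ball.

**Proposition 1.** *Let $R$ be the $2\times2$ identity matrix, so that $v=1/2$. Suppose that the player responds to $\Omega_t(c_t)$, where $c_t\ge0$ is any deterministic function of $b_1,\dots,b_t$. There is a sequence on which the regret is at least $T/4$ for every $T$. If $c_t=o(t)$, then $G_T/T\to1/4$ on this sequence.*

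With the original radius, the player can thus be held to half of the minimax value.

### Strategy Learning with a Random Radius

We make two changes. First, the radius depends on the counts:

$$c_t=\sum_{b:\,N_t(b)>0}\ln\big(mN_t(b)\big)-\ln\delta_t,\qquad \delta_t=\frac{C}{t+1}. \tag{3}$$

If $k$ distinct actions have been seen, the sum is at most $k\ln(mt/k)$, which is at most $m\ln t$ for $t\ge3$. The radius thus has at most its original order. Second, we subtract a standard exponential variable from it.

> **Algorithm 1:** δ-safe response with a random radius.
> 1. Play a minimax strategy and observe $b_1$.
> 2. For $t=1,2,\dots$, draw $U_t$ uniformly from $(0,1)$, play $x_t=\mathrm{BR}(\Omega_t(c_t+\ln U_t))$, and observe $b_{t+1}$.

Each game requires one solution of Problem (1), as in the original method.

**Theorem 1.** *Algorithm 1 is $\delta_t$-safe. For every $T\ge1$ and every sequence $b_1,\dots,b_T$ with $k$ distinct actions,*

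$$G_T\ \ge\ T\,V_T(c_T)-k-C.$$

In particular, no adaptive opponent can push the expected total reward below $Tv-m-1$. By (2), the regret is $O(\sqrt{mT\ln T}+m\ln T)$ for fixed $C$. This is the growth rate that Wang et al. prove for stationary opponents.

The proof treats the certificate at the random radius as a random variable and follows its mean $\Lambda_t$. The Lagrange multiplier of Problem (1) determines the density of this variable. The same multiplier bounds the effect of a new observation on its distribution. Comparing the two shows that the expected reward of game $t+1$ is at least $t\Lambda_{t+1}-(t-1)\Lambda_t$, up to errors with a bounded sum. These lower bounds telescope.

## Extension to Mixture Confidence Sets

The argument applies to other confidence sets as well. To keep them nonempty, we let a model overstate the rewards. A model is now a point $z=(y,\mu)$ of

$$Z=\{(y,\mu)\in\Delta^m\times\mathbb R^n:\ \mu\ge Ry\}.$$

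A *bet* is a triple $(a,\eta,h)$ of an action $a$, a number $\eta>0$ and a vector $h\in(0,\infty)^m$. It pays $h_b$ when $b$ is observed, and its price in the model $z$ is

$$H(z)=h^\top y+\frac{\mu_a-(Ry)_a}{\eta}.$$

Let $\Pi$ be a nonzero measure on bets with total mass at most one, and let $\delta_t\in(0,1)$ be any nonincreasing sequence. The evidence against $z$ is

$$W_t(z)=\delta_t\int\prod_{s=1}^t\frac{h_{b_s}}{H(z)}\,d\Pi. \tag{4}$$

The *mixture rule* plays a minimax strategy in the first two games. For $t\ge2$ it draws a uniform $U_t$ and plays a maximizer of $\inf\{x^\top\mu: W_t(y,\mu)\le U_t\}$. As before, it chooses a minimax strategy if the maximum equals $v$.

**Theorem 2.** *Suppose that $\kappa=\max_b\int\eta h_b\,d\Pi$ is finite. The mixture rule is $\delta_t$-safe. For every $T\ge2$ and every sequence,*

$$G_T\ge T\ell_T-\kappa-2,\qquad\text{where }\ \ell_T=\inf\{\max_a\mu_a:\ W_T(y,\mu)<1\}.$$

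A suitable prior turns this into a statement about the original certificate.

**Theorem 3.** *There is an absolute constant $K$ with the following property. For every $B\ge1$ there is an explicit prior whose mixture rule satisfies*

$$G_T\ \ge\ T\,V_T(c)-B-3$$

*on every sequence, for all $T\ge\max(3,B^2)$ and all $c\ge7$ such that*

$$c\ \ge\ \ln\frac{n\sqrt T}{B\,\delta_T}+Km\ln(c\ln T). \tag{5}$$

Fix the game, take $B=1$, and hold $\delta_t$ constant. Without knowing $T$, the rule has shortfall at most 4 at a radius $\frac12\ln T+O(\ln\ln T)$. By (2), its regret to every $x\in\Delta^n$ is at most

$$(1+o(1))\,\sigma_x\sqrt{T\ln T}+O(\ln T). \tag{6}$$

With the schedule $\delta_t=C/(t+1)$, the radius becomes $\frac32\ln T+O(\ln\ln T)$. We make no claim about the computational cost of the integral (4).

## Optimality of the Radius

The lower bound holds for all learning rules, including those that know $T$ and are not δ-safe.

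**Theorem 4.** *Suppose that $v<\max_{a,b}R_{ab}$, and that some $y^*$ with full support satisfies $\max_a(Ry^*)_a=v$. Fix $0<\gamma<1/2$. Every learning rule has, on some sequence of length $T$,*

$$T\,V_T(\gamma\ln T)-G_T\ \ge\ T^{1/2-\gamma-o(1)},$$

*where the $o(1)$ term does not depend on the rule.*

Rock-paper-scissors and matching pennies satisfy the hypothesis. For known $T$, Theorem 3 with constant δ and $B=T^{1/2-\gamma+o(1)}$ attains the bound. In these games the optimal shortfall at radius $\gamma\ln T$ is therefore $T^{1/2-\gamma+o(1)}$ for $0<\gamma<1/2$, and at most a constant for $\gamma>1/2$.

The proof uses the certificate only through $V_T\ge v$ and (2). It thus also shows that, in these games, the leading constant in (6) cannot be lowered while $Tv-G_T$ stays bounded above. The order $\sqrt{T\ln T}$ is the familiar price of constant regret to a baseline (Koolen 2013).

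## Conclusions

The certificate of δ-safe opponent modeling was designed for stationary opponents. We showed that, with a random radius, the same maximin response collects it from arbitrary opponents, in expectation and up to a constant. We also found the smallest radius for which any rule can do so, to leading order, in nontrivial games where the opponent has a fully mixed minimax strategy. The proofs require the opponent's action to be observed in every game. They do not cover stochastic games in which only the visited states are seen.

## Derivation of the One-Step Bound

Theorems 1 and 2 rest on one lemma. Let $Z$ be a closed convex subset of a Euclidean space, and let $\mu:Z\to\mathbb R^n$ be affine. Assume that $f(z)=\max_a\mu_a(z)$ has compact sublevel sets and minimum $v$. An *evidence function* is a lower semicontinuous convex function $W:Z\to(0,\infty]$ that is finite on the relative interior of $Z$. Its one-sided directional derivative is written $W'(z;d)$.

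For $U$ uniform on $(0,1)$, put $S=\{z:W(z)\le U\}$ and $L=\min_S f$, with $L=\infty$ if $S$ is empty. For nonempty $S$, let $x$ be a measurably chosen maximizer of $\inf_{z\in S}x^\top\mu(z)$ over $\Delta^n$. By the minimax theorem, the maximum equals $L$.

**Lemma 1.** *Let $W$ and $W^+$ be evidence functions, $z^+\in Z$, and $t\ge1$. Suppose that*

$$W^+(z)\le W(z)-\tfrac1t\,W'(z;z^+-z)\qquad\text{whenever }W(z)<\infty. \tag{7}$$

*Fix $M\in(v,\infty]$. Let $\Lambda=\mathbb E\min(L,M)$, and define $\Lambda^+$ from $W^+$ in the same way. If both are finite, then*

$$t(\Lambda^+-\Lambda)\le\mathbb E\big[(x^\top\mu(z^+)-L)\,\mathbf 1\{v<L<M\}\big].$$

*Proof.* For $\ell>v$, let $\varphi(\ell)=\min\{W(z):f(z)\le\ell\}$. The minimum is attained by compactness, and it is finite because the relative interior of $Z$ is dense. The function $\varphi$ is convex and nonincreasing.

We have $L>\ell$ exactly when $U<\varphi(\ell)$. Hence $F(\ell)=\Pr(L>\ell)=\min(1,\varphi(\ell))$. This function is locally Lipschitz, so $L$ has density $-F'$ on $(v,\infty)$. On the event $v<L<\infty$, continuity gives $U=\varphi(L)$. On that event $x=x_L$, where $x_\ell$ denotes the response at $U=\varphi(\ell)$.

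Define $F^+$ from $W^+$. We claim that, wherever $\varphi$ and $F$ are differentiable,

$$t\big(F^+(\ell)-F(\ell)\big)\le-F'(\ell)\,\big(x_\ell^\top\mu(z^+)-\ell\big), \tag{8}$$

where the right side is read as zero if $F'(\ell)=0$. Since $\Lambda=v+\int_v^MF$, integrating (8) proves the lemma.

Let $z$ attain $\varphi(\ell)$, so that $F^+(\ell)\le W^+(z)$. There are three situations.

(1) $\varphi(\ell)\ge1$. Then $F(\ell)=1$ is a maximum of $F$, so $F'(\ell)=0$ and (8) holds.

(2) $\varphi(\ell)<1$ and $\varphi'(\ell)=0$. By convexity $\ell$ minimizes $\varphi$, so $z$ minimizes $W$ over $Z$. The derivative in (7) is then nonnegative, which gives $W^+(z)\le W(z)=F(\ell)$.

(3) $u=\varphi(\ell)<1$ and $\varphi'(\ell)<0$. At $U=u$ we have $L=\ell$, so the infimum of $x_\ell^\top\mu$ over $\{W\le u\}$ is $\ell$. Since $\varphi$ takes values below $u$, Slater's condition holds. There is thus a multiplier $\lambda\ge0$ with

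$$x_\ell^\top\mu(z')+\lambda\big(W(z')-u\big)\ge\ell\qquad\text{whenever }W(z')<\infty. \tag{9}$$

If $\lambda$ were zero, then $f\ge\ell$ would hold on the relative interior of $Z$, contradicting $\ell>v$. So $\lambda>0$.

Taking $z'$ to attain $\varphi(\ell')$ gives $\ell'+\lambda(\varphi(\ell')-u)\ge\ell$ for all $\ell'>v$, with equality at $\ell'=\ell$. Hence $\varphi'(\ell)=-1/\lambda$.

Now take $z'=z+s(z^+-z)$ with $0<s<1$. Using $x_\ell^\top\mu(z)\le\ell$ and $W(z)=u$, we obtain

$$s\big(x_\ell^\top\mu(z^+)-\ell\big)+\lambda\big(W(z')-W(z)\big)\ge0,$$

which is also true if $W(z')=\infty$. Dividing by $\lambda s$ and letting $s\downarrow0$ gives

$$-W'(z;z^+-z)\le-\varphi'(\ell)\big(x_\ell^\top\mu(z^+)-\ell\big).$$

Together with (7), this is (8). ∎

## Derivation of the Reward Bounds

Throughout, $r_t$ is the expected reward of game $t+1$ on the given sequence, and $e_b$ is the $b$-th unit vector.

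**Proof of (2).** Let $g=R^\top x$, $y\in\Omega_T(c)$ and $d=g^\top(q_T-y)$. For $0<\lambda<1$, put $h_b=1+\lambda(g_b-g^\top q_T)>0$. Jensen's inequality gives

$$\sum_bq_T(b)\ln h_b-\ln(h^\top y)\le\mathrm{KL}(q_T\|y)\le c/T.$$

We have $\ln(h^\top y)\le-\lambda d$, and $\ln(1+u)\ge u-u^2/(2(1-\lambda))$ for $u\ge-\lambda$. Writing $\lambda=1/(1+s)$, we obtain $d\le(1+s)c/T+\sigma_x^2/(2s)$. Take the infimum over $s>0$ and use $V_T(c)\ge\min_{y\in\Omega_T(c)}g^\top y$. ∎

**Proof of Proposition 1.** The ball is an interval containing $q_t$. If it contains $(\frac12,\frac12)$, the player randomizes uniformly. Otherwise its unique response is to match the more frequent action.

Let the opponent play action 1 in the first case and action 2 in the second. By induction $N_t(1)\ge N_t(2)$, so every pure response is action 1 and earns zero. Hence $G_T=N_T(1)/2$, and the regret to action 1 is $N_T(1)/2\ge T/4$.

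By Pinsker's inequality, the difference $N_t(1)-N_t(2)$ increases only when it is at most $\sqrt{2tc_t}$. If $c_t=o(t)$, it follows that $N_T(1)=T/2+o(T)$. ∎

**Proof of Theorem 1.** If $v=1$, the rule always plays a minimax strategy and there is nothing to prove. Assume $v<1$. Take $Z=\Delta^m$, $\mu(y)=Ry$, $M=1$ and $W_t=\exp(D_t-c_t)$. Then $\{W_t\le U_t\}$ is the model used by Algorithm 1. Let $L_t$ and $\Lambda_t$ be as in Lemma 1. Since $\ln U_t<0$, we have $V_t(c_t)\le\Lambda_t\le1$.

*Safety.* Let the opponent be stationary with strategy $y$. If $W_t(y)\le U_t$, then $x_t^\top Ry\ge v$. The failure probability is therefore at most $\mathbb E\,W_t(y)$.

Group the sequences by their count vector $N$. The sequences in one group have total probability at most one under their own empirical distribution. Hence

$$\mathbb E\,W_t(y)\le\delta_t\sum_N\ \prod_{b:N(b)>0}\frac1{mN(b)}.$$

The sum is the coefficient of $w^t$ in $(1+A/m)^m$, where $A=\sum_{j\ge1}w^j/j$. This series is dominated coefficientwise by $e^A=1/(1-w)$, so the sum is at most one.

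*Repeated actions.* Let $b=b_{t+1}$, and suppose $N=N_t(b)\ge1$. For $D_t(y)<\infty$,

$$D_{t+1}(y)-D_t(y)=\ln\frac{q_t(b)}{y_b}+(N+1)\ln\Big(1+\frac1N\Big)-(t+1)\ln\Big(1+\frac1t\Big).$$

We have $N\ln(1+1/N)\le1\le(t+1)\ln(1+1/t)$, and (3) gives $c_{t+1}-c_t\ge\ln(1+1/N)$. Hence $W_{t+1}(y)\le W_t(y)\,q_t(b)/y_b$. Since $W_t'(y;e_b-y)=W_t(y)(t-N/y_b)$, this is condition (7) with $z^+=e_b$.

Lemma 1 accounts for the event $v<L_t<1$. If $L_t=v$, the player uses a minimax strategy and earns at least $L_t$. If the random radius is positive, the ball contains a mixture of $q_t$ with a positive weight of an opponent's minimax strategy, so $L_t<1$. Thus

$$\Pr(L_t\ge1)\le e^{-c_t}\le\delta_t/t,$$

where we used $m\max_bN_t(b)\ge t$. On this last event, the reward is at least $\min(L_t,1)-1$. Adding the three events gives

$$r_t\ge t\Lambda_{t+1}-(t-1)\Lambda_t-\delta_t/t. \tag{10}$$

*New actions.* Suppose $t\ge1$ and $N_t(b)=0$. For any $y$, the point $y'=(ty+e_b)/(t+1)$ satisfies $D_{t+1}(y')\le D_t(y)$ and $f(y')\le(tf(y)+1)/(t+1)$. Also $c_{t+1}\ge c_t$. Using the same uniform variable at both times, we get $\Lambda_{t+1}\le(t\Lambda_t+1)/(t+1)$. Therefore

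$$t\Lambda_{t+1}-(t-1)\Lambda_t\le1\le r_t+1. \tag{11}$$

Among $t=1,\dots,T-1$, this situation occurs $k-1$ times. Summing (10) and (11), with $\sum_{t\ge1}\delta_t/t=C$, gives

$$G_T\ge(T-1)\Lambda_T-(k-1)-C\ge TV_T(c_T)-k-C.\qquad∎$$

**Proof of Theorem 2.** Each price $H$ is positive and affine on $Z$. So $W_t$ is convex, and it is lower semicontinuous by Fatou's lemma. It is finite when $y$ has full support, because $h_b/H(z)\le1/y_b$. It is thus an evidence function.

*Safety.* Against a stationary $y$, each factor $h_{b_s}/H(y,Ry)$ has mean one. Hence $\Pr(W_t(y,Ry)>U_t)\le\mathbb E\,W_t(y,Ry)\le\delta_t$. Outside this event $x_t^\top Ry\ge L_t\ge v$.

*Condition (7).* Let $b=b_{t+1}$ and $z^+=(e_b,Re_b)$, so that $H(z^+)=h_b$. Let $P(z)$ be the integrand of (4). Then

$$P'(z;z^+-z)=-tP(z)\big(h_b/H(z)-1\big).$$

The difference quotients of the convex function $P$ decrease to this derivative. The quotient with step $1/2$ is integrable when $W_t(z)<\infty$, since $P((z+z^+)/2)\le2^tP(z)$. Monotone convergence allows differentiation under the integral, and $\delta_{t+1}\le\delta_t$ then gives (7).

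*Initial value.* Take $M=\infty$. For $\ell\ge1$, consider $z=(q_t,\ell\mathbf 1)\in Z$ and put $A=h^\top q_t$. The inequality of arithmetic and geometric means gives $\prod_sh_{b_s}\le A^t$. So, for $t\ge2$,

$$\Lambda_t\le1+\int\!\!\int_1^\infty\Big(\frac{A}{A+(\ell-1)/\eta}\Big)^t d\ell\,d\Pi=1+\int\frac{A\eta}{t-1}\,d\Pi\le1+\kappa.$$

In particular, $L_t$ is finite almost surely. The same inequality of means shows that

$$W_T(q_T,Rq_T)\le\delta_T<1, \tag{12}$$

so $\ell_T\le1$.

*Summation.* On the event $L_t=v$, the reward is at least $L_t$. Lemma 1 therefore gives $r_t\ge t\Lambda_{t+1}-(t-1)\Lambda_t$ for $t\ge2$. Since $\Lambda_T\ge\ell_T$,

$$G_T\ge(T-1)\Lambda_T-\Lambda_2\ge T\ell_T-\kappa-2.\qquad∎$$

## Derivation of the Optimal Radius

**Proof of Theorem 3.** Let $\nu$ be the measure on $(0,\infty)$ with density

$$p(u)=\frac1{\pi u(1+u)(1+\ln^2u)}.$$

This density is decreasing, and $\int(1+u)\,d\nu=1$. Let $\rho$ be the average of three measures: a unit mass at zero, $\nu$, and the reflection of $\nu$ restricted to $(-1,0)$.

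Let $\Pi$ be the product measure under which $a$ is uniform, $\eta/B$ has measure $\nu$, and $h_b=1+\theta_b$ with each $\theta_b$ having measure $\rho$. Its mass is at most one, and $\kappa\le B$. By Theorem 2, it suffices to prove $\ell_T\ge V_T(c)-1/T$.

Write $q=q_T$ and $N_b=N_T(b)$. With the convention $0\ln0=0$, define

$$J_b(\theta)=N_b\ln(1+\theta)-Ty_b\theta,\qquad J(y)=\sum_b\max_{-1\le\theta\le c}J_b(\theta).$$

Each maximum is nonnegative, $J$ is continuous, and $J(q)=0$.

*Step 1. If $J(y)\le c$, some $y'\in\Omega_T(c)$ satisfies $Ry'\le Ry+\frac1T\mathbf 1$.*

Put $Y_b=\max(Ty_b,\,N_b/(1+c))$ and $|Y|=\sum_bY_b\ge T$. If $Y_b=Ty_b$, the $b$-th maximum equals $N_b\ln(N_b/Y_b)-N_b+Y_b$. If $Y_b>Ty_b$, the choice $\theta=c$ shows that the maximum is at least this expression. In the latter case the expression is at least $N_b(\ln(1+c)-1)\ge N_b$, because $c\ge7$.

The raised coordinates therefore have total count at most $c$, and $|Y|-T\le c/(1+c)<1$. For $y'=Y/|Y|$, this gives $Ry'\le RY/T\le Ry+\frac1T\mathbf 1$. Moreover,

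$$D_T(y')=\sum_bN_b\ln\frac{N_b}{Y_b}+T\ln\frac{|Y|}T\le\sum_b\Big(N_b\ln\frac{N_b}{Y_b}-N_b+Y_b\Big)\le J(y)\le c.$$

*Step 2. If $z=(y,\mu)\in Z$ has $J(y)=c$ and $\mu_a\le(Rq)_a$ for some $a$, then $W_T(z)\ge1$.*

By Step 1 and Pinsker's inequality,

$$T\big(\mu_a-(Ry)_a\big)\le\sqrt{cT/2}+1\le\sqrt{cT}. \tag{13}$$

Let $\theta_b^*$ maximize $J_b$ on $[-1,c]$. Consider the bets with this action $a$, with $\sqrt{cT}\le\eta\le2\sqrt{cT}$, and with $\theta$ restricted as follows.

- If $|\theta_b^*|<1/T$, take $\theta_b=0$. Here $J_b(\theta_b^*)\le(N_b-Ty_b)\theta_b^*\le|q_b-y_b|$, so these coordinates lose at most 2 in total.
- Otherwise, take $\theta_b$ between $(1-1/c)\theta_b^*$ and $\theta_b^*$. By concavity $J_b(\theta_b)\ge(1-1/c)J_b(\theta_b^*)$, so these coordinates lose at most 1 in total.

Using $\ln H\le H-1$ and (13), the logarithm of the integrand in (4) is at least

$$\sum_bJ_b(\theta_b)-\frac{T(\mu_a-(Ry)_a)}{\eta}\ge c-4.$$

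It remains to bound the mass of these bets. A coordinate of the first kind has mass $1/3$. One of the second kind has mass at least $|\theta_b^*|\,p(|\theta_b^*|)/(3c)$. This is at least $(c\ln T)^{-O(1)}$, because $1/T\le|\theta_b^*|\le c$. With $u=\sqrt{cT}/B\in[1,\sqrt{cT}]$, the range of $\eta$ has mass at least

$$u\,p(2u)\ge\frac{B}{\sqrt T}\,(c\ln T)^{-O(1)}.$$

All implied constants are absolute, and $c\ln T\ge7$. For a large enough absolute constant $K$, condition (5) now gives

$$W_T(z)\ge\frac{\delta_T\,B\,e^{c}}{n\sqrt T\,(c\ln T)^{Km}}\ge1.$$

*Step 3. If $W_T(z)<1$, then $f(z)\ge V_T(c)-1/T$.*

Write $z=(y,\mu)$, and let $a$ be a best response to $q$. If $\mu_a\ge(Rq)_a$, then $f(z)\ge(Rq)_a\ge V_T(c)$.

Otherwise, consider the segment from $z$ to $(q,Rq)$. All its points have $\mu_a\le(Rq)_a$. By (12) and convexity, they also have $W_T<1$. Step 2 shows that $J$ never equals $c$ on the segment. Since $J(q)=0$, continuity gives $J(y)<c$. Step 1 then yields

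$$V_T(c)\le\max_{a'}(Ry')_{a'}\le f(z)+1/T.\qquad∎$$

**Proof of Theorem 4.** Choose a column $b$ with an entry above $v$, and move from $y^*$ toward $e_b$. Let $y^\circ$ be the last point of this segment with $\max_a(Ry^\circ)_a=v$. It has full support, since it differs from $e_b$. Some row $a$ has $(Ry^\circ)_a=v$ and increases strictly along the segment. This row is not constant, so its variance $\sigma^2$ under $y^\circ$ is positive.

Draw $b_1,\dots,b_T$ independently from $y^\circ$. Every rule then has $\mathbb E\,G_T\le Tv$.

We use the moderate deviation principle (Dembo and Zeitouni 1998, Theorem 3.7.1). A sum of $T$ bounded i.i.d. variables of variance $\sigma^2>0$ exceeds its mean by $u\sigma\sqrt T$ with probability $e^{-(1+o(1))u^2/2}$, provided that $u\to\infty$ and $u=o(\sqrt T)$. Fix $\gamma<\gamma'<\gamma''$. With probability $T^{-\gamma''+o(1)}$, we have

$$T(Rq_T)_a\ge Tv+\sigma\sqrt{2\gamma''T\ln T}.$$

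By Hoeffding's inequality, the empirical variance of row $a$ is at most $\sigma^2\gamma'/\gamma$, except with exponentially small probability. When both events occur, (2) with $x=e_a$ gives

$$TV_T(\gamma\ln T)-Tv\ge\big(\sqrt{\gamma''}-\sqrt{\gamma'}\big)\sigma\sqrt{2T\ln T}-\gamma\ln T\ge\sqrt T$$

for large $T$. On all other sequences the left side is nonnegative. The expected shortfall is therefore at least $T^{1/2-\gamma''-o(1)}$, and some sequence attains at least this value. Letting $\gamma''\downarrow\gamma$ completes the proof. ∎
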